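# Linear regression with random projections at every noise level

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study truncated least squares on the span of $P$ Gaussian random features, the method of Maillard and Munos, under an arbitrary input distribution. For a target bounded by $L$, the known distribution-free bounds contain a term of order at least $L^2P/n$, however small the noise. We show that $P$ can be replaced in this term by one plus the number of features *in excess of an effective dimension*. Consequently, for every ridge parameter $\lambda$ of order at least $1/n$, unpenalised least squares on $\lceil D(\lambda)\rceil+3$ features satisfies the standard risk bound of kernel ridge regression up to $O(1/n)$, with leading constants arbitrarily close to one. Here $D(\lambda)$ is the effective dimension. The proof rests on a dimension-free fact: the leverage scores of a Gaussian matrix with i.i.d. columns lie within a universal Euclidean distance of the ridge leverage scores of their covariance.

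For scrambled wavelets, with $P$ computed from the inputs, we obtain the distribution-free minimax risk over Sobolev balls jointly in the sample size, the radius and the noise level, with no logarithmic factor. We also show, for Brownian features, that no $P\le n$ fixed in advance achieves this.

## 1. Problem setting

We are given $n\ge4$ i.i.d. pairs $z_i=(x_i,y_i)$ with

$$x_i\sim\mathcal P,\qquad y_i=f^*(x_i)+\eta_i,\qquad \mathbb E[\eta_i\mid x_i]=0,\qquad \mathbb E[\eta_i^2\mid x_i]\le\sigma^2 .$$

A bound $\|f^*\|_\infty\le L$ is known, and $\mathcal P$ is arbitrary. A predictor $g$ is judged by its excess risk $\|f^*-g\|_{\mathcal P}^2$. We also have measurable initial features $\phi=(\phi_i)_{i\ge1}$ with $\sup_x\|\phi(x)\|_2\le B$, and we write $f_\alpha=\langle\alpha,\phi\rangle$ for $\alpha\in\ell_2$.

Maillard and Munos (2012) run least squares on $P$ random Gaussian combinations of the $\phi_i$ and truncate the result. For $f^*=f_\alpha$, sub-Gaussian noise and $P\gtrsim\log n$, their main result (Theorem 7 of the preprint) gives

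$$\mathbb E\|f^*-\hat g\|^2_{\mathcal P}\lesssim \frac{\log n}{P}\|\alpha\|^2\,\mathbb E\|\phi(X)\|^2+\frac{\sigma^2P}{n}+\frac{L^2P\log n}{n},\tag{1}$$

together with a version in high probability. The resulting rate is $(\log n)/\sqrt n$.

The first term has since been sharpened for fixed designs (Kabán, 2014; Thanei et al., 2017; Slawski, 2018). For random designs, Mourtada et al. (2021) proved that truncated least squares on any $P$-dimensional space exceeds the approximation error by at most $8(\sigma^2+L^2)P/(n+1)$ in expectation, when the truncation level is $\sqrt{\sigma^2+L^2}$. This is the best distribution-free benchmark that we know. It still charges $L^2$ for each feature.

Ridge regression on all the initial features pays no such price (Mourtada and Rosasco, 2022), and a random projection is known to act like a ridge penalty. The available comparisons do not cover the present problem, however. The constants of Jacot et al. (2020) diverge as the explicit penalty vanishes. The formulas of Bach (2024) and Defilippis et al. (2024) need independence or concentration assumptions on the inputs. The rates of Rudi and Rosasco (2017) and Wang (2026) concern penalised estimators.

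In this paper we close that gap for the unpenalised estimator, with no assumption on $\mathcal P$. The main result is Theorem 5, and the main new tool is Theorem 1.

## 2. Preliminary theory of Gaussian projections

In this section the design is fixed. The proofs are in Appendix A.

### 2.1 Notation

For a positive semi-definite trace-class operator $S$ and $\kappa>0$, let
$$\mathrm{df}(S,\kappa)=\operatorname{tr}S(S+\kappa)^{-1}.$$

Let $K$ be a positive semi-definite $N\times N$ matrix, and let $\Psi$ have $P\ge3$ independent $\mathcal N(0,K)$ columns. We write $H$ for the orthogonal projector onto their span, and $M=I-H$. The numbers $H_{ii}$ are the *leverage scores*. If $\operatorname{rank}K\le P$, then $H$ is almost surely the projector onto the range of $K$.

### 2.2 Leverage scores and residuals

**Theorem 1 (Leverage scores)** *Assume $\operatorname{rank}K>P$. Let $\kappa$ solve $\mathrm{df}(K,\kappa)=P$, and set*
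$$h_i=[K(K+\kappa)^{-1}]_{ii},\qquad Y=\sum_{i=1}^N(H_{ii}-h_i)^2 .$$
*Then $\mathbb EY\le8$, and $\mathbb Ee^{\theta Y}\le e^{8\theta+6\theta^2}$ for all $\theta\ge0$.*

The bound concerns the sum over all $N$ points, yet it depends on none of $N$, $P$ and $K$. This matters below, because an arbitrary design may give $K$ arbitrarily large spectral gaps.

We also need to control the residual. The approximation $\mathbb EM\approx\kappa(K+\kappa)^{-1}$ was established by Dereziński et al. (2020) under a stable rank condition. The following one-sided form suffices here.

**Proposition 2** *Let $\kappa>0$.*

*(a) If $\mathrm{df}(K,\kappa)\le P-3$, then $\mathbb EM\preceq\kappa(K+\kappa)^{-1}$.*

*(b) If $m=P-1-\mathrm{df}(K,\kappa)>0$, then for every $a\in\mathbb R^N$,*
$$\mathbb P\big(\|MK^{1/2}a\|^2>e\kappa\|a\|^2\big)\le e^{-m/2}.$$

### 2.3 A rotation identity

Both results come from one identity, obtained by adding a fictitious row to $\Psi$. Assume $K\succ0$ and $N>P$. Draw $\gamma\sim\mathcal N(0,I_P)$ independently of $\Psi$, and define
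$$v=\Psi(\Psi^T\Psi)^{-1}\gamma,\qquad q=\|v\|^2,\qquad w=v/\sqrt q,\qquad J=qK(I+qK)^{-1}.$$
Thus $J$ is the ridge smoother with the random penalty $1/q$.

**Lemma 3** *Let $F=F(q,H_{11},\dots,H_{NN})$ be $C^1$, and write $\partial_l=\partial/\partial H_{ll}$. If $F$, $q\partial_qF$ and the $\partial_lF$ are bounded, then for every $i$,*
$$\mathbb E[(H-J)_{ii}F]=\mathbb E\Big[w_i(Jw)_iF-2w_i^2\,q\partial_qF+2\sum_lw_l(MJ)_{li}w_i\,\partial_lF\Big].$$

Identities derived from an invariance of the law are a standard device in random matrix theory (Pastur and Shcherbina, 2011). This one is useful because its right-hand side is quadratic in the unit vector $w$, so that summing over $i$ costs no factor $N$.

## 3. Regression with random subspaces

We recall the construction, bound its approximation error, and then turn to the excess risk. Proofs not given here are in Appendix B.

### 3.1 Construction of random subspaces

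The random features are $\psi_p=\sum_iA_{p,i}\phi_i$, with $A_{p,i}$ i.i.d. $\mathcal N(0,1)$ and independent of the data. The scale of the weights has no effect on the predictor. Let $\psi=(\psi_1,\dots,\psi_P)$, $g_\beta=\langle\beta,\psi\rangle$ and $\mathcal G_P=\{g_\beta:\beta\in\mathbb R^P\}$.

Given inputs $x_1,\dots,x_N$, the matrix $\Psi=(\psi_p(x_i))$ has the law of Section 2, with $K=K_N=(\langle\phi(x_i),\phi(x_j)\rangle)_{i,j}$. We write $H_N,M_N$ for the two projectors, and $\mathbf f=(f^*(x_i))_{i\le N}$.

With $\Sigma=\mathbb E[\phi(X)\phi(X)^T]$, the effective dimension and the penalised approximation error are
$$D(\lambda)=\mathrm{df}(\Sigma,\lambda),\qquad \mathcal A(\lambda)=\inf_{\alpha}\big\{\|f^*-f_\alpha\|_{\mathcal P}^2+\lambda\|\alpha\|^2\big\}.$$

### 3.2 Approximation error

**Theorem 4** *If $D(\lambda)\le P-3$, then $\mathbb E\|M_N\mathbf f\|^2\le N\mathcal A(\lambda)$ for every $N$. Moreover,*
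$$\mathbb E\inf_{g\in\mathcal G_P}\|f^*-g\|_{\mathcal P}^2\le\mathcal A(\lambda).$$

Unlike the approximation bound of Maillard and Munos, this one involves no truncation.

### 3.3 Regression algorithm

The predictor is that of Maillard and Munos: $\hat g=T_L(g_{\hat\beta})$, where $\hat\beta=\Psi^\dagger y$ and $T_L$ clips to $[-L,L]$.

In one statement we also use the average $\bar g=\frac1k\sum_{t=k}^{2k-1}\hat g_t$, where $k=\lfloor n/2\rfloor$ and $\hat g_t$ is computed from the first $t$ observations. All the $\hat g_t$ use the same features.

### 3.4 Excess risk

For $\epsilon\in(0,1/2]$, define the *excess dimension*
$$\Delta_\epsilon=\Big(P-D\Big(\frac{16B^2}{\epsilon n}\Big)\Big)_+ .$$

**Theorem 5** *Let $\epsilon\in(0,1/2]$ and $\lambda>0$.*

*(i) If $P\ge D(\lambda)+3$, then*
$$\mathbb E\|f^*-\hat g\|_{\mathcal P}^2\le\frac{\mathcal A(\lambda)}{(1-\epsilon)^2}+\frac{\sigma^2P}{(1-\epsilon)n}+\frac{L^2}{n}\Big(\frac{12\Delta_\epsilon}{\epsilon}+\frac{292}{\epsilon^2}\Big).$$

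*Assume now that $f^*=f_\alpha$ and that $\mathbb E[e^{t\eta}\mid x]\le e^{\sigma^2t^2/2}$ for all real $t$. Let $u\ge1$, $\lambda\ge B^2/n$ and $P\ge D(\lambda)+4u$, and put $\Lambda=u+\log(2P)$. For a universal constant $C$, each of the following holds with probability at least $1-9e^{-u}$ over the data and the features:*

$$\text{(ii)}\qquad\|f^*-\hat g\|_{\mathcal P}^2\le C(1+\epsilon\Lambda)\Big(\lambda\|\alpha\|^2+\frac{\sigma^2P}{n}\Big)+\frac{CL^2}{n}\Big(\frac{\Delta_\epsilon}{\epsilon}+\frac u{\epsilon^2}\Big),$$

$$\text{(iii)}\qquad\|f^*-\bar g\|_{\mathcal P}^2\le C\Big(\lambda\|\alpha\|^2+\frac{\sigma^2P}{n}+\frac{L^2(\Delta_{1/2}+u)}{n}\Big).$$

**Comparison with earlier bounds.** We always have $\Delta_\epsilon\le P$ and $D(\lambda)\le\mathbb E\|\phi(X)\|^2/\lambda$. With only these crude estimates, (i) gives (1) without its logarithms for every $P\ge4$.

The real gain appears when $\lambda\ge16B^2/(\epsilon n)$ and $P=\lceil D(\lambda)\rceil+3$. Then $\Delta_\epsilon\le4$, and

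$$\mathbb E\|f^*-\hat g\|_{\mathcal P}^2\le\frac{\mathcal A(\lambda)}{(1-\epsilon)^2}+\frac{\sigma^2(D(\lambda)+4)}{(1-\epsilon)n}+\frac{316L^2}{\epsilon^2n}.\tag{2}$$

For fixed $\epsilon$, the last term is smaller by a factor of order $P$ than the one given by Mourtada et al. (2021). The first two terms match the bound
$$\Big(1+\frac{B^2}{\lambda n}\Big)^2\mathcal A(\lambda)+\Big(1+\frac{B^2}{\lambda n}\Big)\frac{\sigma^2D(\lambda)}n$$
of Mourtada and Rosasco (2022, Theorem 1) for ridge regression on all the initial features.

In (ii), the choice $\epsilon=1/\Lambda$ confines the logarithms to the last term. We remove them entirely only for the averaged predictor, in (iii).

**Choosing $P$.** The function $D$ depends on $\mathcal P$, but its empirical version can be used instead, without splitting the sample.

**Theorem 6** *Let $\lambda\ge6B^2/n$, and build $\hat g$ from $\hat P=\lceil\mathrm{df}(K_n,n\lambda)\rceil+4$ features. Then*
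$$\mathbb E\|f^*-\hat g\|_{\mathcal P}^2\le8\mathcal A(\lambda)+\frac{4\sigma^2(D(\lambda)+5)}{n}+\frac{2544L^2}{n}.$$

Both theorems start from a leave-one-out decomposition, as in Forster and Warmuth (2002) and Mourtada et al. (2021). For a sample of size $N$, let $\hat g^{-i}$ be the predictor computed without $z_i$. Let $H^\circ$ be $H=H_N$ with its diagonal set to zero, and let $\nu_N=\#\{i:H_{ii}>\epsilon\}$.

**Lemma 7** *We have*
$$\sum_{i=1}^N(f^*-\hat g^{-i})^2(x_i)\le\sum_{i:H_{ii}\le\epsilon}\frac{\big((M\mathbf f)_i-(H^\circ\eta)_i\big)^2}{(1-H_{ii})^2}+4L^2\nu_N .$$

**Proof** Let $p_i$ be the prediction of $\hat g^{-i}$ at $x_i$ before truncation. If $y_i$ is replaced by $p_i$, the fit without $z_i$ becomes a least-squares fit of the whole sample, with zero residual at $i$. Hence $(My)_i=M_{ii}(y_i-p_i)$, which reads
$$M_{ii}(f^*(x_i)-p_i)=(M\mathbf f)_i-(H^\circ\eta)_i.$$
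Truncation cannot increase the error, and it caps the squared error at $4L^2$. ■

We take the three terms in turn.

#### 3.4.1 Approximation term

Theorem 4 controls $\|M\mathbf f\|^2$ in expectation. In probability we have the following.

**Proposition 8** *Under the assumptions of (ii), $\|M_{2n}\mathbf f\|^2\le4en\lambda\|\alpha\|^2$ with probability at least $1-2e^{-u}$.*

#### 3.4.2 Noise term

**Proposition 9** *Given the inputs and the features, $(H^\circ\eta)_i$ is centred, with variance at most $\sigma^2H_{ii}(1-H_{ii})$. Under the noise assumption of (ii) with $\sigma>0$, both $Q=H$ and $Q=H^\circ$ satisfy*
$$\mathbb E\exp\big(\|Q\eta\|^2/(4\sigma^2)\big)\le e^{P/2}.$$

#### 3.4.3 Estimation term

For a general linear space one only knows that $\nu_N\le P/\epsilon$. Theorem 1 gives much more for a random one.

**Proposition 10** *For every $N\ge n/4$,*
$$\mathbb E\nu_N\le\frac{3\Delta_\epsilon}{\epsilon}+\frac{73}{\epsilon^2},\qquad \mathbb E\exp\Big(\frac{\epsilon^2}{18}\Big(\nu_N-\frac{3\Delta_\epsilon}\epsilon\Big)\Big)\le e^8 .$$

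## 4. Application to specific function spaces

In this section $f^*=f_\alpha$ with $\|\alpha\|\le R$, so that $\mathcal A(\lambda)\le R^2\lambda$. We take $L=BR$, put $\zeta=\sigma^2/(nR^2)$, and assume $\zeta\le1$. The effective dimension can be bounded for all designs at once.

**Lemma 11** *For every finite index set $I$,*
$$D(\lambda)\le|I|+\lambda^{-1}\,\mathbb E\sum_{i\notin I}\phi_i(X)^2.$$

**Proof** The $i$-th diagonal entry of $\Sigma(\Sigma+\lambda)^{-1}$ is at most $\min(1,\Sigma_{ii}/\lambda)$. ■

### 4.1 Cameron-Martin spaces

Take the tensor products of the integrated Haar functions on $[0,1]^d$. The $\psi_p$ are then Brownian sheets, and $\|\alpha\|$ is the Cameron-Martin norm. At multi-level $j$ there are $O(2^{|j|_1})$ features, whose squares sum to $O(2^{-|j|_1})$ at every point.

Apply Lemma 11 to the levels $|j|_1\le\ell$, with $2^\ell\asymp1+\lambda^{-1/2}$. This gives $D(\lambda)\lesssim1+\lambda^{-1/2}\log^{d-1}(e+1/\lambda)$. Theorem 6, with $\lambda=6B^2/n+(\zeta\log^{d-1}(e/\zeta))^{2/3}$, then yields for every $\mathcal P$

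$$\mathbb E\|f^*-\hat g\|_{\mathcal P}^2\lesssim R^2\big(\zeta\log^{d-1}(e/\zeta)\big)^{2/3}+R^2/n.\tag{3}$$

### 4.2 Sobolev spaces

Let $s>d/2$. Take a compactly supported orthonormal wavelet basis $(\tilde\phi_{j,l})$ of $L_2([0,1]^d)$ with regularity greater than $s$ (Cohen et al., 1993), and put $\phi_{j,l}=2^{-js}\tilde\phi_{j,l}$. The $\psi_p$ are the scrambled wavelets of Maillard and Munos, and $\|\alpha\|$ is equivalent to the $H^s$ norm. Level $j$ has of order $2^{jd}$ features, whose squares sum to $O(2^{-j(2s-d)})$ at every point.

**Theorem 12** *With $\lambda=6B^2/n+\zeta^{2s/(2s+d)}$, the predictor of Theorem 6 satisfies, for every $\mathcal P$ on $[0,1]^d$,*
$$\mathbb E\|f^*-\hat g\|_{\mathcal P}^2\le C\Big[R^2\Big(\frac{\sigma^2}{nR^2}\Big)^{\frac{2s}{2s+d}}+\frac{R^2}{n}\Big].$$
*Conversely, under $\mathcal N(0,\sigma^2)$ noise, every estimator has expected excess risk at least $c$ times the bracket for some $\mathcal P$ and some $\|\alpha\|\le R$. The constants $c,C>0$ depend only on $s$, $d$ and the basis.*

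**Proof** Lemma 11, applied to the levels with $2^j\le\lambda^{-1/(2s)}$, gives $D(\lambda)\lesssim\lambda^{-d/(2s)}$. The upper bound follows from Theorem 6.

The lower bound uses classical arguments. For the first term, let $\sigma>0$, take $\mathcal P$ uniform, and choose a level with $2^{j(2s+d)}\asymp1/\zeta$. Give its $m\asymp2^{jd}$ features the coefficients $\pm R/\sqrt m$. Changing one sign moves the target by $4R^22^{-2js}/m$ in squared norm, and moves the law of the sample by $O(1)$ in Kullback-Leibler divergence. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives a lower bound of order $R^22^{-2js}$.

For the second term, fix a feature $\phi_i$ and points $a,b$ with $\phi_i(a)=0\ne\phi_i(b)$. Put mass $1/(2n)$ on $b$ and the rest on $a$. With probability at least $1/2$ the sample misses $b$, and then the targets $\pm R\phi_i$ cannot be distinguished. One of them therefore has risk at least $R^2\phi_i(b)^2/(4n)$. ■

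When $\sigma,R>0$ are fixed, no data-driven choice is needed. With $P\asymp n^{d/(2s+d)}$, Theorem 5 gives the rate $n^{-2s/(2s+d)}$ for every $\mathcal P$. This holds in expectation for $\hat g$, and with probability at least $1-9e^{-P/8}$ for $\bar g$ when $n$ is large.

### 4.3 Adaptivity to the law

Suppose that only $O(2^{jd'})$ wavelets of level $j$ meet the support of $\mathcal P$, where $0<d'\le d$. Lemma 11 then gives $D(\lambda)\lesssim\lambda^{-d'/(2s-d+d')}$. Thus the same features benefit from a low-dimensional support.

At low noise, the *number* of features has to adapt to the law as well. The next result shows this, and also shows that the excess dimension cannot be dropped from Theorem 5.

**Proposition 13** *Take Brownian motions on $[0,1]$ as features, $L=R$, and $\mathcal N(0,\sigma^2)$ noise with any $\sigma>0$. For every deterministic $1\le P\le n$,*
$$\sup_{\mathcal P,\ \|\alpha\|\le R}\mathbb E\|f^*-\hat g\|_{\mathcal P}^2\ge\max\Big(\frac{L^2P}{4n},\frac{cR^2}{P^2}\Big)\ge c'R^2n^{-2/3},$$
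*where $c,c'>0$ are universal.*

By (3), the choice $\hat P$ achieves $O(R^2/n)$ in the same problem as soon as $\sigma^2\le R^2/\sqrt n$.

**Proof** *First bound.* Take $f^*=0$. Draw each input uniformly from $[1/2,1]$ with probability $P/(2n)$, and uniformly from $[0,\omega]$ otherwise. Call inputs of the first kind remote. By Markov's inequality, fewer than $P$ training inputs are remote with probability at least $1/2$. Work on this event, with a remote test point $x$.

Let $\beta$ be the unit vector along the component of $\psi(x)$ orthogonal to the remote rows of $\Psi$. Then $\langle\beta,\psi(x)\rangle$ is almost surely positive, and its law does not depend on $\omega$. Moreover $\|\Psi\beta\|^2\le\sum_{x_i\le\omega}\|\psi(x_i)\|^2$, and this sum has conditional mean at most $nP\omega$.

Given the inputs and the features, $g_{\hat\beta}(x)$ is a centred Gaussian variable with variance
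$$\sigma^2\psi(x)^T(\Psi^T\Psi)^{-1}\psi(x)\ge\sigma^2\langle\beta,\psi(x)\rangle^2/\|\Psi\beta\|^2 .$$
This tends to infinity in probability as $\omega\to0$, so $|\hat g(x)|=L$ with probability tending to one. The lower limit of the risk is at least $L^2\cdot\frac P{2n}\cdot\frac12$.

*Second bound.* Take $\mathcal P$ uniform and $m=64P$. On each interval $[k/m,(k+1)/m]$, let $f^*$ be a tent with slopes $\pm R$ and an independent random sign. Fix the features and $t\in[1/4,3/4]$. At the $m$ points $(k+t)/m$ we have $|f^*|\ge R/(4m)$.

By Sauer's lemma, $\mathbb 1\{g>0\}$ takes at most $(64e)^P$ patterns on these points as $g$ ranges over $\mathcal G_P$. By Hoeffding's inequality, a given pattern has fewer than $m/4$ disagreements with $\mathbb 1\{f^*>0\}$ with probability at most $e^{-8P}$. Since $(64e)^Pe^{-8P}\le1/2$, with probability at least $1/2$ every $T_L(g)$ errs by at least $R/(4m)$ on a quarter of the points. Integrating over $t$ gives an average risk of at least $R^2/(256m^2)$. ■

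## 5. Numerical implementation

Theorem 5(i) does not require $f^*$ to lie in the span of the features, so it applies directly to a wavelet family cut at depth $\ell$. Cutting does not increase $B$ or $D$, and it gives $\mathcal A(\lambda)\lesssim R^2(\lambda+2^{-\ell(2s-d)})$. A depth $\ell=O(\log n)$ therefore suffices.

With the lazy expansion of Maillard and Munos, training costs $O(nP\log n+nP^2)$ for fixed $s$ and $d$. At a fixed noise level this is $O(n^{1+2d/(2s+d)})=o(n^2)$. A direct computation of $\hat P$ costs $O(n^3)$ once $K_n$ is formed, and we have not tried to reduce this.

## References

I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, and N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. In *FOCS*, 2023.

F. Bach. High-dimensional analysis of double descent for linear regression with random projections. *SIAM Journal on Mathematics of Data Science*, 6, 2024.

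S. Chatterjee. Stein's method for concentration inequalities. *Probability Theory and Related Fields*, 138, 2007.

A. Cohen, I. Daubechies, and P. Vial. Wavelets on the interval and fast wavelet transforms. *Applied and Computational Harmonic Analysis*, 1, 1993.

L. Defilippis, B. Loureiro, and T. Misiakiewicz. Dimension-free deterministic equivalents and scaling laws for random feature regression. arXiv:2405.15699, 2024.

M. Dereziński, F. Liang, Z. Liao, and M. Mahoney. Precise expressions for random projections: low-rank approximation and randomized Newton. In *NeurIPS*, 2020.

J. Forster and M. Warmuth. Relative expected instantaneous loss bounds. *Journal of Computer and System Sciences*, 64, 2002.

D. Hsu, S. Kakade, and T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. *Electronic Communications in Probability*, 17, 2012.

A. Jacot, B. Şimşek, F. Spadaro, C. Hongler, and F. Gabriel. Implicit regularization of random feature models. In *ICML*, 2020.

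A. Kabán. New bounds on compressive linear least squares regression. In *AISTATS*, 2014.

O.-A. Maillard and R. Munos. Linear regression with random projections. *Journal of Machine Learning Research*, 13, 2012.

J. Mourtada and L. Rosasco. An elementary analysis of ridge regression with random design. arXiv:2203.08564, 2022.

J. Mourtada, T. Vaškevičius, and N. Zhivotovskiy. Distribution-free robust linear regression. arXiv:2102.12919, 2021.

L. Pastur and M. Shcherbina. *Eigenvalue Distribution of Large Random Matrices*. AMS, 2011.

A. Rudi and L. Rosasco. Generalization properties of learning with random features. In *NeurIPS*, 2017.

M. Slawski. On principal components regression, random projections, and column subsampling. *Electronic Journal of Statistics*, 12, 2018.

G.-A. Thanei, C. Heinze, and N. Meinshausen. Random projections for large-scale regression. arXiv:1701.05325, 2017.

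J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.

A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

C. Wang. On the optimality of random features under general conditions: misspecified cases and robust learning. arXiv:2610.18333, 2026.

## Appendix A. Gaussian projections

Write $\Psi=K^{1/2}G$, with $G$ a standard Gaussian matrix. If $\operatorname{rank}K\le P$, then $M$ projects onto $\ker K$ and Proposition 2 is immediate.

If $\operatorname{rank}K>P$, then $\Psi$ has full column rank almost surely. Replacing $K$ by $K+tI$ and letting $t\downarrow0$, the projector $H$, the function $\mathrm{df}$ and the scores $h_i$ all converge. The statements pass to this limit; for Proposition 2(a), first use $\kappa'>\kappa$ and then let $\kappa'\downarrow\kappa$. We may therefore assume $K\succ0$ and $N>P$.

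### A.1 Proof of Lemma 3

For $c\in\mathbb R^N$, let $\partial_c$ denote differentiation along the flow
$$\partial_cG=K^{1/2}c\,\gamma^T,\qquad\partial_c\gamma=-G^TK^{1/2}c .$$
This flow multiplies the $(N+1)\times P$ matrix formed by $G$ and $\gamma^T$ on the left by a rotation, so it preserves the law of $(G,\gamma)$. The operator $\partial_c$ is linear in $c$.

We have $\partial_c\Psi=Kc\gamma^T$ and $\partial_c\gamma=-\Psi^Tc$. Differentiating $H=\Psi(\Psi^T\Psi)^{-1}\Psi^T$ gives
$$\partial_cH=MKc\,v^T+v\,c^TKM.$$
Differentiating $Hv=v$ and $\Psi^Tv=\gamma$ gives $M\partial_cv$ and $H\partial_cv$ respectively, and hence
$$\partial_cv=qMKc-Hc-v\,(v^TKc),\qquad\partial_cq=-2v^T(I+qK)c .$$

Put $Q=(I+qK)^{-1}=I-J$ and $\Theta_j=Q_{ji}v_iF$. Since $\|Q\|=O((1+q)^{-1})$, the formulas above show that $\Theta_j$ and $\partial_{e_j}\Theta_j$ are bounded outside the set where $\gamma=0$ or $\operatorname{rank}\Psi<P$. That set is a finite union of manifolds of codimension at least two, so almost every orbit avoids it. Invariance and dominated convergence give $\mathbb E\,\partial_{e_j}\Theta_j=0$. Summing over $j$,

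$$0=\mathbb E\Big[v_iF\sum_j\partial_{e_j}Q_{ji}+\partial_c(v_iF)\big|_{c=Qe_i}\Big].\tag{4}$$

Since $dQ/dq=-KQ^2$ and $KQ=J/q$, we have
$$v_i\sum_j\partial_{e_j}Q_{ji}=2v_i(KQv)_i=2w_i(Jw)_i.$$
At $c=Qe_i$, the relation $MJ-HQ=J-H$ gives
$$\partial_cv_i=(J-H)_{ii}-w_i(Jw)_i,\qquad v_i\partial_cq=-2qw_i^2,\qquad v_i\partial_cH_{ll}=2w_l(MJ)_{li}w_i .$$
Substituting these expressions in (4) proves the lemma. ■

### A.2 Proof of Theorem 1

Let
$$X_i=H_{ii}-h_i,\qquad \delta_i=J_{ii}-h_i,\qquad \tau=\tanh\big(\tfrac14\log(q\kappa)\big).$$
Then $\sum_iX_i=0$ and $0\le q\,d\tau/dq\le1/4$.

For each $a>0$, the difference $\frac{qa}{1+qa}-\frac a{a+\kappa}$ lies between $0$ and $\tau$, its extreme value being reached at $a=\sqrt{\kappa/q}$. Each $\delta_i$ is a convex combination of such differences, so $\delta_i^2\le\tau\delta_i$. It follows that

$$\sum_i(X_i-\delta_i)\Big(X_i-\frac\tau2\Big)=Y-\sum_iX_i\delta_i+\frac\tau2\sum_i\delta_i\ge\frac Y2 .\tag{5}$$

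Apply Lemma 3 with $F_i=(X_i-\tau/2)e^{\theta Y}$, and sum over $i$. By (5), the left-hand side is at least $\frac12\mathbb E[Ye^{\theta Y}]$. With $Z=\operatorname{diag}(X_i-\tau/2)$, the right-hand side is the expectation of $e^{\theta Y}$ times
$$w^TZJw+q\frac{d\tau}{dq}+2\sum_iw_i^2(MJ)_{ii}+4\theta\,w^T\operatorname{diag}(X_i)MJZw .$$
We have $\|Z\|\le3/2$, while $M$, $J$ and $\operatorname{diag}(X_i)$ are contractions. The last display is thus at most $\frac32+\frac14+2+6\theta$, and therefore
$$\mathbb E[Ye^{\theta Y}]\le(8+12\theta)\,\mathbb Ee^{\theta Y}.$$
Taking $\theta=0$ gives the first claim. Integrating this differential inequality, as in Chatterjee (2007), gives the second. ■

### A.3 Proof of Proposition 2

Take $F=F(q)\ge0$ in Lemma 3 and sum over $i$. Since $w^TJw\le1$,

$$\mathbb E\big[(P-1-\mathrm{df}(K,1/q))F(q)\big]\le-2\,\mathbb E[qF'(q)].\tag{6}$$

**Part (a).** The mean $\bar\kappa=\mathbb E[1/q]$ is finite, because $q\ge\|\gamma\|^2/\|\Psi\|^2$ and $P\ge3$. Use $F=1/(q+t)$ in (6), note that $-qF'\le F$, and let $t\downarrow0$. Since $x\mapsto x\,\mathrm{df}(K,x)$ is concave,
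$$(P-3)\bar\kappa\le\mathbb E[q^{-1}\mathrm{df}(K,1/q)]\le\bar\kappa\,\mathrm{df}(K,\bar\kappa).$$
As $\mathrm{df}(K,\cdot)$ is strictly decreasing, we obtain $\bar\kappa\le\kappa$.

By a rotation we may take $K=\operatorname{diag}(a_i)$. Changing the signs of rows shows that $\mathbb EM$ is diagonal, a fact also used by Jacot et al. (2020). Lemma 3 with $F=1$ gives $\mathbb E(H-J)_{ii}=\mathbb E[w_i^2J_{ii}]\ge0$. By Jensen's inequality,
$$\mathbb EM_{ii}\le\mathbb E\frac{1/q}{1/q+a_i}\le\frac{\kappa}{\kappa+a_i}.$$

**Part (b).** Let $S=-\log(q\kappa)$. Let $\chi$ be a smooth nondecreasing function that vanishes on $(-\infty,0]$ and is eventually equal to one. For $t\ge0$, apply (6) to $F=\chi(S-t)$. Wherever $F\neq0$ we have $\mathrm{df}(K,1/q)\le\mathrm{df}(K,\kappa)$. Hence $p(t)=\mathbb E\chi(S-t)$ satisfies $mp\le-2p'$, and so $p(1)\le e^{-m/2}$. Letting $\chi\uparrow\mathbb 1_{(0,\infty)}$ gives
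$$\mathbb P(1/q>e\kappa)\le e^{-m/2}.$$

It remains to show that $\|MK^{1/2}a\|^2$ is stochastically dominated by $1/q$ when $\|a\|=1$. Write $G=ag^T+G'$, where $g=G^Ta$ and $G'=(I-aa^T)G$ are independent. If $\langle g,\beta\rangle=1$, then $\Psi\beta-K^{1/2}a=K^{1/2}G'\beta$. Thus
$$\|MK^{1/2}a\|^2\le\min\{\beta^TW'\beta:\langle g,\beta\rangle=1\},\qquad W'=G'^TKG'.$$

The matrix $W'$ has the law of $\sum_ja_j'g_jg_j^T$, where the $g_j$ are independent standard Gaussian vectors and the $a_j'$ are the eigenvalues of $(I-aa^T)K(I-aa^T)$. By interlacing, these eigenvalues are bounded, in order, by those of $K$. We can therefore couple $W'$ with a copy $W$ of $\Psi^T\Psi$, independently of $g$, so that $W'\preceq W$. The minimum is then at most $1/(g^TW^{-1}g)$, which has the law of $1/q$. ■

## Appendix B. Excess risk bounds

### B.1 The empirical effective dimension

**Lemma 14** *For every $N$ and $\kappa>0$:*

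*(a) $\mathbb E\,\mathrm{df}(K_N,\kappa)\le D(\kappa/N)$. Also, for each $\lambda>0$, $\limsup_N\mathrm{df}(K_N,N\lambda)\le D(\lambda)$ almost surely.*

*(b) If $\kappa\ge B^2$, then $\mathbb E\exp\big(\mathrm{df}(K_N,\kappa)-D(\kappa/(2N))\big)\le1$.*

*(c) $\mathbb E\exp\big(D((\kappa+2B^2)/N)-\mathrm{df}(K_N,\kappa)\big)\le1$.*

**Proof** Let $S_t=\sum_{i\le t}\phi(x_i)\phi(x_i)^T$ and $F=\mathrm{df}(\cdot,\kappa)$, so that $\mathrm{df}(K_N,\kappa)=F(S_N)$. The function $F$ is concave, which gives

$$F(S)\le F(T)+\kappa\operatorname{tr}\big[(T+\kappa)^{-2}(S-T)\big].\tag{7}$$

Put $b=B^2/\kappa$ and $\xi_T(x)=\kappa\,\phi(x)^T(T+\kappa)^{-2}\phi(x)\in[0,b]$.

For (a), take $S=S_N$ and $T=N\Sigma$ in (7). Then take expectations, or apply the law of large numbers with $\kappa=N\lambda$.

For (b), take $T=2N\Sigma$. The exponent is at most $\sum_i(\xi_T(x_i)-2\mathbb E\xi_T)$. The claim follows from $e^x\le1+2x$ on $[0,1]$.

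For (c), let $a=1/(1+2b)$ and $U_t=F(S_t+(N-t)a\Sigma)$. The exponent equals $U_0-U_N$. Condition on $x_1,\dots,x_{t-1}$, and put $T=S_{t-1}+(N-t)a\Sigma$ and $\xi=\xi_T(x_t)$. By (7), $U_{t-1}\le F(T)+a\mathbb E\xi$. By the Sherman-Morrison formula,

$$U_t-F(T)=\frac{\xi}{1+\phi(x_t)^T(T+\kappa)^{-1}\phi(x_t)}\ge\frac\xi{1+b}.\tag{8}$$

Since $e^{-x}\le1/(1+x)$, we have $e^{-\xi/(1+b)}\le1-a\xi$. The conditional expectation of $e^{U_{t-1}-U_t}$ is thus at most $e^{a\mathbb E\xi}(1-a\mathbb E\xi)\le1$. Iterating over $t$ completes the proof. ■

### B.2 The three terms

**Proof of Theorem 4.** We use the ridge identity

$$\kappa\,\mathbf f^T(K_N+\kappa)^{-1}\mathbf f=\min_\alpha\Big\{\sum_{i\le N}(f^*-f_\alpha)^2(x_i)+\kappa\|\alpha\|^2\Big\}.\tag{9}$$

The expectation of this quantity is at most $N\mathcal A(\kappa/N)$.

Let $a_N=\mathbb E\|M_N\mathbf f\|^2/N$ and $\lambda'>\lambda$. Proposition 2(a), applied conditionally on the inputs, gives
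$$a_N\le\mathcal A(\lambda')+L^2\,\mathbb P\big(\mathrm{df}(K_N,N\lambda')>P-3\big).$$
If $\Sigma\ne0$, then $D(\lambda')<P-3$ and the probability tends to zero by Lemma 14(a). If $\Sigma=0$, the probability is zero. Since $\mathcal A(\lambda')\le(\lambda'/\lambda)\mathcal A(\lambda)$, we get $\limsup_Na_N\le\mathcal A(\lambda)$.

Fitting $k$ blocks of size $N$ separately can only reduce the total residual, so $a_N\le a_{kN}$. Letting $k\to\infty$ proves the first claim.

The features belong to $L_2(\mathcal P)$ almost surely. By the law of large numbers, $\|M_N\mathbf f\|^2/N\to\inf_{g\in\mathcal G_P}\|f^*-g\|_{\mathcal P}^2$ almost surely. Fatou's lemma gives the second claim. ■

**Proof of Proposition 8.** Take $\kappa=4n\lambda$. By Lemma 14(b), $\mathrm{df}(K_{2n},\kappa)\le D(\lambda)+u$ with probability at least $1-e^{-u}$. On this event, $P-1-\mathrm{df}(K_{2n},\kappa)\ge2u$. Since $\mathbf f=K_{2n}^{1/2}a$ for some $a$ with $\|a\|\le\|\alpha\|$, Proposition 2(b) applies. ■

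**Proof of Proposition 9.** The variance bound follows from $\sum_{j\ne i}H_{ij}^2=H_{ii}(1-H_{ii})$.

Both choices of $Q$ are symmetric contractions with $\operatorname{tr}Q^2\le P$. Following Hsu et al. (2012), introduce an independent standard Gaussian vector $g$. Conditionally on $Q$,
$$\mathbb Ee^{\|Q\eta\|^2/(4\sigma^2)}=\mathbb Ee^{\langle Qg,\eta\rangle/(\sqrt2\sigma)}\le\mathbb Ee^{\|Qg\|^2/4}=\det(I-Q^2/2)^{-1/2}\le e^{P/2}.\qquad■$$

**Proof of Proposition 10.** Let $\kappa_0=3B^2/\epsilon$ and $h_i^0=[K_N(K_N+\kappa_0)^{-1}]_{ii}$. Then $h_i^0\le B^2/\kappa_0=\epsilon/3$. Define $h_i$ and $Y$ as in Theorem 1. If $\operatorname{rank}K_N\le P$, set instead $h_i=H_{ii}$ and $Y=0$.

The ridge smoother is monotone in its penalty, so in both cases the differences $h_i-h_i^0$ all have the same sign. Hence
$$\sum_i(h_i-h_i^0)_+\le\big(P-\mathrm{df}(K_N,\kappa_0)\big)_+.$$
If $H_{ii}>\epsilon$, then one of $H_{ii}-h_i$ and $h_i-h_i^0$ exceeds $\epsilon/3$. Therefore

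$$\nu_N\le\frac{9Y}{\epsilon^2}+\frac3\epsilon\big(P-\mathrm{df}(K_N,\kappa_0)\big)_+ .\tag{10}$$

For $N\ge n/4$ we have $(\kappa_0+2B^2)/N\le16B^2/(\epsilon n)$. By Lemma 14(c), the positive part in (10) is at most $\Delta_\epsilon+V_+$, for a variable $V$ with $\mathbb Ee^V\le1$. In particular $\mathbb EV_+\le1/e$ and $\mathbb Ee^{V_+}\le2$.

The first claim now follows from $\mathbb EY\le8$. For the second, the exponent is at most $(Y+V_+)/2$. The Cauchy-Schwarz inequality and Theorem 1 bound the expectation by $(2e^{14})^{1/2}\le e^8$. ■

### B.3 Bounds in expectation

Integrating Lemma 7 over the noise and using Proposition 9, we obtain

$$\mathbb E_\eta\sum_{i=1}^N(f^*-\hat g^{-i})^2(x_i)\le\frac{\|M_N\mathbf f\|^2}{(1-\epsilon)^2}+\frac{\sigma^2P}{1-\epsilon}+4L^2\nu_N .\tag{11}$$

**Proof of Theorem 5(i).** Take $N=n+1$. By exchangeability, the left-hand side of (11) has expectation $N\,\mathbb E\|f^*-\hat g\|_{\mathcal P}^2$. Apply Theorem 4 and Proposition 10. ■

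**Proof of Theorem 6.** Take $N=n+1$, $\epsilon=1/2$, $\kappa=n\lambda$ and $r=\mathrm{df}(K_N,\kappa)$. By the equality in (8), deleting one input lowers $r$ by less than one. Each leave-one-out predictor therefore uses either $\lceil r\rceil+3$ or $\lceil r\rceil+4$ features. The total leave-one-out error is at most the sum of (11) over these two values of $P$, both of which are determined by the inputs.

For each value we have $r+3\le P\le r+5$. Since $\kappa\ge\kappa_0=6B^2$, inequality (10) bounds the conditional mean of $\nu_N$ by $36\cdot8+6\cdot5=318$. By Proposition 2(a), the conditional mean of the total error is at most
$$2\big[4\kappa\,\mathbf f^T(K_N+\kappa)^{-1}\mathbf f+2\sigma^2(r+5)+1272L^2\big].$$
Take expectations and divide by $N$. The result follows from (9) and from $\mathbb Er\le D(n\lambda/N)\le(N/n)D(\lambda)$. ■

### B.4 Bounds in probability

We pass from leave-one-out sums to deviations by the forward and backward martingale argument of Aden-Ali et al. (2023). The averaging in $\bar g$ is also taken from that work.

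Fix the features. Let $\ell(S;z)\in[0,1]$ be symmetric in the sample $S$, and set
$$Z_t=\ell(z_1,\dots,z_{t-1};z_t),\qquad\mu_{t-1}=\mathbb E[Z_t\mid z_1,\dots,z_{t-1}],\qquad E_t=\sum_{i\le t}\ell\big((z_j)_{j\le t,j\ne i};z_i\big).$$

**Lemma 15** *With probability at least $1-2e^{-u}$,*
$$\sum_{t=k+1}^{2k}\mu_{t-1}\le\frac4k\sum_{t=k+1}^{2k}E_t+4u.$$

**Proof** On $[0,1]$ we have $e^{-x}\le1-x/2$ and $e^x\le1+2x$. Conditioning forwards gives $\mathbb E\exp\sum_t(\mu_{t-1}/2-Z_t)\le1$.

Now condition on the unordered sample $\{z_1,\dots,z_t\}$ and on all later observations. The later $Z_s$ are then known, and $Z_t$ has mean $E_t/t$. Conditioning backwards gives $\mathbb E\exp\sum_t(Z_t-2E_t/t)\le1$. Apply Markov's inequality twice. ■

An exponential moment bound is inherited by averages, by Jensen's inequality. Proposition 10 thus shows that, for $k+1\ge n/4$, with probability at least $1-e^{-u}$,

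$$\frac1k\sum_{t=k+1}^{2k}\nu_t\le\frac{3\Delta_\epsilon}\epsilon+\frac{18(8+u)}{\epsilon^2}.\tag{12}$$

In what follows, $x_{n+1},\dots,x_{2n}$ is an independent ghost sample and $\rho=\|M_{2n}\mathbf f\|^2$. If $\sigma=0$, the noise terms are absent.

**Proof of Theorem 5(iii).** Take $k=\lfloor n/2\rfloor$ and $\epsilon=1/2$. Let $\ell(S;z)=(f^*-\hat g_S)^2(x)/(4L^2)$, where $\hat g_S$ is the predictor computed from $S$. Since $\|M_t\mathbf f\|^2\le\rho$, Lemma 7 gives
$$4L^2E_t\le8\rho+8\|H_t^\circ\eta\|^2+4L^2\nu_t.$$
By Proposition 9 and Jensen's inequality, the average of the $\|H_t^\circ\eta\|^2$ is at most $4\sigma^2(P/2+u)\le3\sigma^2P$ with probability at least $1-e^{-u}$. By convexity,
$$\|f^*-\bar g\|_{\mathcal P}^2\le\frac{4L^2}k\sum_{t=k+1}^{2k}\mu_{t-1}.$$
Lemma 15, Proposition 8 and (12) complete the proof. The total failure probability is at most $6e^{-u}$. ■

**Proof of Theorem 5(ii).** Let $W_t=\sum_{i\le t}\psi(x_i)\psi(x_i)^T$, and define the increasing sets
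$$\mathcal U_t=\Big\{x:\ \psi(x)\psi(x)^T\preceq\frac{\epsilon}{1-\epsilon}W_t\Big\}.$$
Put $k=\lfloor n/4\rfloor\ge n/8$, $m=2k$ and $\mathcal U=\mathcal U_m$.

*Step 1: the mass outside $\mathcal U$.* We have $x_t\in\mathcal U_{t-1}$ exactly when $(H_t)_{tt}\le\epsilon$. Apply Lemma 15 with $Z_t=\mathbb 1\{x_t\notin\mathcal U_{t-1}\}$, for which $E_t=\nu_t$. By monotonicity, $\mathcal P(\mathcal U^c)\le\mu_{t-1}$ for all $t\le m$. Together with (12), this gives, with probability at least $1-3e^{-u}$,

$$\mathcal P(\mathcal U^c)\le\frac Cn\Big(\frac{\Delta_\epsilon}\epsilon+\frac u{\epsilon^2}\Big).\tag{13}$$

*Step 2: comparing the two samples on $\mathcal U$.* We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.4) in the following form. Consider independent centred symmetric matrices of size at most $P$ and norm at most $b$, whose expected squares have a sum of norm at most $b$. Then their sum has norm greater than $1/4$ with probability at most $2Pe^{-1/(35b)}$.

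Condition on the features and on $x_1,\dots,x_m$. Let
$$\Gamma=\mathbb E_X[\psi\psi^T\mathbb 1_{\mathcal U}],\qquad T=n\Gamma+70\epsilon\Lambda W_m.$$
On $\mathcal U$ we have $\psi\psi^T\preceq2\epsilon W_m\preceq T/(35\Lambda)$, and also $n\Gamma\preceq T$. After conjugation by $T^{-1/2}$ on the range of $T$, the inequality applies with $b=1/(35\Lambda)$ to at most $n$ centred copies of $\psi\psi^T\mathbb 1_{\mathcal U}$.

Use it for the indices $m<i\le n$ and for the ghost sample. With probability at least $1-2e^{-u}$,
$$W_n-W_m\succeq\frac n2\Gamma-\frac T4,\qquad W':=\sum_{i=n+1}^{2n}(\psi\psi^T\mathbb 1_{\mathcal U})(x_i)\preceq n\Gamma+\frac T4 .$$
The first inequality gives $n\Gamma\preceq(4+70\epsilon\Lambda)W_n$. The second then gives

$$W'\preceq(5+105\epsilon\Lambda)W_n.\tag{14}$$

*Step 3: the error on the ghost sample.* Let $\beta^0$ be a least-squares fit of the noiseless values of $f^*$ at all $2n$ inputs. Its residual sum of squares is $\rho$. By Proposition 9, with probability at least $1-e^{-u}$,
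$$(\hat\beta-\beta^0)^TW_n(\hat\beta-\beta^0)=\|H_n(\mathbf f-\Psi\beta^0+\eta)\|^2\le2\rho+6\sigma^2P .$$
Let $\mathcal E=(f^*-\hat g)^2\mathbb 1_{\mathcal U}$. Truncation does not increase the error, so (14) gives
$$\sum_{i=n+1}^{2n}\mathcal E(x_i)\le2\rho+2(5+105\epsilon\Lambda)(2\rho+6\sigma^2P).$$

*Step 4: conclusion.* The function $\mathcal E$ takes values in $[0,4L^2]$ and does not depend on the ghost sample. The inequality $e^{-x}\le1-x/2$ on $[0,1]$ shows that, with probability at least $1-e^{-u}$,
$$n\,\mathbb E_X\mathcal E(X)\le2\sum_{i=n+1}^{2n}\mathcal E(x_i)+8L^2u .$$
Finally,
$$\|f^*-\hat g\|_{\mathcal P}^2\le\mathbb E_X\mathcal E(X)+4L^2\mathcal P(\mathcal U^c).$$
We conclude with (13) and Proposition 8. The failure probabilities add up to at most $9e^{-u}$. ■
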